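\documentclass[runningheads]{llncs}

\usepackage[comma,authoryear,round,sectionbib]{natbib}
\usepackage{amsmath,amssymb}

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}

\title{Land Allocation with Unacceptable Plots or Neighbors: Short Impossibility Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Land Allocation: Short Impossibility Proofs}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
When agents have additive values for plots of land and for neighbors, no mechanism is individually rational, Pareto optimal, and strategyproof on all instances. Aziz (2021) proved this when plots can be declared unacceptable, and again when neighbors can. We prove each theorem directly in a few lines, with no case analysis. The first proof needs only two agents and two adjacent plots, and the second only three agents and three plots in a row.
\end{abstract}

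\section{Introduction}

Suppose that plots of land are to be assigned to agents who care both about where they live and about who lives next door. \citet{Aziz21} showed that no mechanism for this problem is individually rational, Pareto optimal, and strategyproof on all instances. His Theorem~1 assumes that agents can declare plots unacceptable. Its proof uses five agents, five plots, and a six-step case analysis. His Theorem~2 assumes that agents can declare neighbors unacceptable. It is proved by a reduction to marriage markets, where the impossibility theorem of \citet{AlBa94} applies.

We prove both theorems from the definitions, using one idea. We choose a profile in which some agent must miss her best outcome, and let her declare unacceptable something that a rival needs. After this report, a single allocation is best for \emph{all} agents among the individually rational ones. Pareto optimality then fixes everyone's utility, and the manipulator obtains her best outcome. There are no competing allocations to rule out one by one.

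All finite values in the two proofs are $0$ or $1$. The first proof applies to two or more agents and every layout with a pair of adjacent plots. The second applies to three or more agents and every triangle-free layout with three plots in a row. A closing remark gives a short direct proof for plots that come in pairs, which is the layout in Aziz's second proof.

\paragraph{Related Work}

The model is due to \citet{EPTZ20}, and \citet{Aziz21} added unacceptable plots and neighbors. His are the only earlier proofs of the two theorems that we know. From his first proof we keep the plan of starting at a symmetric profile and letting a disadvantaged agent declare something unacceptable. This kind of manipulation is standard in matching theory \citep{RoSo90,AlBa94}. \citet{Sonm99} used it to show that, on sufficiently rich domains, the three properties require an essentially single-valued core. Our two-agent profile is in the spirit of that result, but we do not use it.

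Cyclic preferences among three agents go back to the roommates example of \citet{GaSh62} and also occur in Aziz's first proof. \citet{HNR24} use a cycle of $0/1$ values among four agents to rule out strategyproof approximation of social welfare for roommates with unrestricted valuations. Our contribution is the choice of instances in which one misreport removes all conflict between the agents.

\section{Preliminaries}

\paragraph{Model}

There are agents $N=\{1,\ldots,n\}$ and a finite undirected \emph{plot graph} $(\V,\E)$ whose vertices are the plots. An \emph{allocation} $A$ gives each agent at most one plot, and no plot to two agents. Two agents are \emph{neighbors} if their plots are adjacent. Agent $i$ has a value $u_i(v)$ for each plot $v$ and a value $\phi_{i,j}$ for each other agent $j$. A \emph{profile} lists all these values. The utility of $i$ is $0$ if she has no plot, and otherwise
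\[
U_i(A)=u_i(A(i))+\sum_{j\text{ is a neighbor of }i\text{ in }A}\phi_{i,j}.
\]
Values are rational, except that an agent may be allowed to declare a plot or a neighbor \emph{unacceptable} by giving it the value $-\infty$. When we describe a profile, every value that we do not mention is $0$.

\paragraph{Properties}

An allocation is \emph{individually rational (IR)} if no agent has negative utility. It is \emph{Pareto optimal (PO)} if no allocation raises some agent's utility without lowering that of another. A \emph{mechanism} maps profiles to allocations. It is IR, or PO, if its output always has that property at the reported profile. It is \emph{strategyproof (SP)} if no agent can ever raise her true utility by changing only her own report.

All our misreports just replace some values by $-\infty$. An IR mechanism avoids the plots or neighbors concerned, so the manipulator's true utility for its output equals her reported utility.

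\section{Incompatibility of IR, PO, and SP}

A mechanism for all instances restricts to a mechanism for any fixed set of agents and plot graph. The two statements below therefore imply Theorems~1 and~2 of \citet{Aziz21}, respectively. We begin with unacceptable plots, where it suffices to consider two friends who like the same plot.

\begin{theorem}\label{thm:plots}
Fix $n\geq 2$ and a plot graph with at least one edge. If agents can declare plots unacceptable, then no mechanism is IR, PO, and SP. This holds even if all finite values are $0$ or $1$ and no neighbor can be declared unacceptable.
\end{theorem}

\begin{proof}
Take an IR and PO mechanism, adjacent plots $v_1,v_2$, and the profile
\[
u_1(v_1)=u_2(v_1)=\phi_{1,2}=\phi_{2,1}=1.
\]
Each of agents $1$ and $2$ has utility $2$ if she holds $v_1$ with the other as a neighbor, and at most $1$ otherwise. One of them does not receive $v_1$. By the symmetry of the profile, we may call her agent~$1$.

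Let agent $1$ declare every plot except $v_1$ unacceptable. In an IR allocation she now holds $v_1$ or nothing, so agent $2$ cannot hold $v_1$ with her as a neighbor. Hence every IR allocation has $U_1\leq 2$ and $U_2\leq 1$. Placing $1$ on $v_1$ and $2$ on $v_2$ attains both bounds, and any other agents are indifferent among all allocations. By PO, the output attains both bounds too. Agent $1$ has raised her utility from at most $1$ to $2$, so the mechanism is not SP.\qed
\end{proof}

For unacceptable neighbors, we apply the same reasoning to three agents, each of whom wants to live beside the next.

\begin{theorem}\label{thm:neighbors}
Fix $n\geq 3$ and a triangle-free plot graph that contains a path on three plots. If agents can declare neighbors unacceptable, then no mechanism is IR, PO, and SP. This holds even if all finite values are $0$ or $1$ and all plot values are $0$.
\end{theorem}

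\begin{proof}
Take an IR and PO mechanism and the profile
\[
\phi_{1,2}=\phi_{2,3}=\phi_{3,1}=1.
\]
The plot graph has no triangle, so one of agents $1,2,3$ receives utility $0$. By the cyclic symmetry of the profile, we may call her agent~$1$.

Let agent $1$ declare agent $3$ unacceptable. In an IR allocation these two are now not neighbors, so $U_1\leq 1$, $U_2\leq 1$, and $U_3\leq 0$. Placing $1,2,3$ along the path in this order attains all three bounds, since the ends of the path are not adjacent. Any other agents are indifferent among all allocations. By PO, the output attains the bounds too. Agent $1$ has raised her utility from $0$ to $1$, so the mechanism is not SP.\qed
\end{proof}

The following remarks concern the scope of the results. Neither proof depends on them.

\begin{remark}[Plots in Pairs]\label{rem:pairs}
The layout in Aziz's second proof consists of disjoint edges. It too can be handled directly, with one more profile and finite values in $\{0,1,2\}$. Let $n\geq 3$, let the plot graph have maximum degree exactly one, and suppose that a mechanism is IR, PO, and SP. Take
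\[
\phi_{1,2}=\phi_{2,3}=\phi_{3,1}=2,\qquad \phi_{2,1}=\phi_{3,2}=\phi_{1,3}=1.
\]
One of agents $1,2,3$ is a neighbor of neither of the other two and has utility $0$. By cyclic symmetry, we may call her agent~$3$. If both $2$ and $3$ declare $1$ unacceptable, then an IR allocation gives everyone utility $0$ unless $2$ and $3$ are neighbors, so PO makes them neighbors. If only $3$ makes this declaration, they must still be neighbors, since otherwise $2$ would gain by making it as well. Thus agent $3$ can raise her utility from $0$ to $1$ by declaring $1$ unacceptable, a contradiction. Together with Theorem~\ref{thm:neighbors}, this gives the impossibility under unacceptable neighbors for all $n\geq 3$ and all triangle-free plot graphs with an edge.
\end{remark}

\begin{remark}[Minimality]
The hypotheses on $n$ and the plot graph in Theorem~\ref{thm:plots} cannot be weakened, so two agents and two plots form a smallest example. If $n=1$ or there is no edge, then nobody ever has a neighbor. Consider the serial dictatorship that maximizes $(U_1,\ldots,U_n)$ lexicographically. It is PO. It is SP because each agent obtains a best allocation for her from a set that depends only on earlier agents' reports. It is IR because taking the plot away from an agent with negative utility would help her and affect nobody else.
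\end{remark}

\begin{remark}[Ordinal Preferences and Ties]
The proofs use only each agent's ranking of the allocations, so they also apply to mechanisms that receive these rankings as input. The ties created by $0/1$ values are not essential. In Theorem~\ref{thm:plots} with two agents and two plots, let both agents value $v_1$ at $2$, $v_2$ at $1$, and each other at $2$. The bounds become $(4,3)$, and agent $1$ rises from at most $3$ to $4$. In Theorem~\ref{thm:neighbors} with three agents and three plots, use the values of Remark~\ref{rem:pairs}, and let agent $1$ be one who is not beside her favorite neighbor. The bounds become $(2,3,1)$, and she rises from at most $1$ to $2$. In both variants, the same allocations as before attain the bounds.
\end{remark}

\end{document}
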